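\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\def \RR {{\mathbb R}}
\def \eps {\varepsilon}
\def \SE {\mathrm{SE(3)}}
\def \se {\mathfrak{se}(3)}
\def \RP {\mathbb{RP}^3}
\def \yo {\mathring{y}}

\newtheorem{propo}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{hypo}{Assumption}

\begin{document}
\title{\bf A short local stability proof for a gradient-like observer on SE(3) with outputs on the real projective space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the local stability theorem of Hua, Hamel, Mahony and Trumpf for their pose observer on $\SE$ with projective outputs. Under their observability assumption, the Frobenius distance from the group error to the identity is shown to decay exponentially whenever it is initially small. The proof rests on one projection identity and on the fact that an element of $\se$ has no nonzero real eigenvalue. It uses no output cost function, Riemannian gradient or invariance principle. For bounded pose and velocity, the same two facts lead to local exponential stability of the observer with velocity bias compensation, without the additional rank assumption originally imposed.
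\end{abstract}

\section{Introduction}\label{sec:introduction}

A robotic vehicle typically has to infer its position and attitude from two kinds of sensors: those that measure known directions and those that locate known landmarks. Nonlinear observers on Lie groups fuse such data at low computational cost. Complementary filters on $\mathrm{SO(3)}$ are studied in \cite{mhp08}, symmetry-preserving observers in \cite{bmr09}, and gradient-like observers in \cite{ltm10,mth13}. Building on \cite{mth13}, Hua, Hamel, Mahony and Trumpf \cite{hhmt15} treat directions and landmarks alike as points of $\RP$ and obtain a single observer on $\SE$ for both. Their main result \cite[Th.~1]{hhmt15} is that its error is locally asymptotically stable in each of three sensor configurations.

The existing routes to this result go through a cost function on the outputs. In \cite{hhmt15}, the error system is identified as the gradient flow of such a cost for a right-invariant metric. The nonlinear equations for the zeros of the cost are then solved in each configuration. To pass from a unique minimum to asymptotic stability, one must also know that other critical points do not accumulate there. This step is implicit in \cite{hhmt15}; it is valid for analytic costs, but not for all smooth ones (see \cite{ak06}). Alternatively, one can check that the cost is non-degenerate and invoke the general theory of \cite{mth13} or \cite{ktml15}. This is done for homographies on $\mathrm{SL(3)}$ in \cite{hthmm16}, which also gives a proof by LaSalle's theorem and a trace identity. That identity does not carry over as it stands, because the innovation on $\SE$ contains a projection onto the Lie algebra. Global results are obtained in \cite{wt18} for a different, hybrid observer with unnormalized outputs.

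In this paper, we dispense with the cost and differentiate $\|E-I_4\|^2$, where $E$ is the group error. A one-line identity displays $E-I_4$ as a factor in each term of the innovation, so that this derivative is minus a sum of squares, up to third order. The three configurations are then handled together by linear algebra. The gradient computation, the nonlinear case analysis and the convergence theory of gradient flows all drop out, and the conclusion improves to local exponential stability.

Several ingredients come from earlier work. Expanding an invariant error to first order is standard \cite{bmr09,ktml15}. The closest argument is \cite[Lem.~1]{hthmm16}, from which we take the idea of reading degeneracy as an eigenvector condition on the references. A common form of the three configurations appears in \cite[Assumption~1]{wt18}. The contribution here is the direct passage from the innovation term to the decay estimate.

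Section \ref{sec:preliminary} fixes the notation and the model. Section \ref{sec:main} contains the whole proof of the main theorem. Velocity bias is treated in Section \ref{sec:bias}. An example and conclusions follow in Sections \ref{sec:example} and \ref{sec:conclusions}.

\section{Preliminary material}\label{sec:preliminary}
\subsection{Notation}

Elements of $\SE$ and of its Lie algebra $\se$ are written
\[
X=\begin{bmatrix} R & p\\ 0 & 1\end{bmatrix},\qquad
U=\begin{bmatrix} \omega_\times & \nu\\ 0 & 0\end{bmatrix},
\]
with $R\in\mathrm{SO(3)}$, $p,\omega,\nu\in\RR^3$ and $\omega_\times a=\omega\times a$. We call $(\omega,\nu)$ the components of $U$.

\noindent $\bullet$ Matrices carry the inner product $\langle M_1,M_2\rangle:=\mathrm{tr}(M_1^\top M_2)$ and its norm $\|\cdot\|$. The orthogonal projection of $\RR^{4\times4}$ onto $\se$ is denoted by $\mathbf P$, so that $\langle U,\mathbf P(M)\rangle=\langle U,M\rangle$ for $U\in\se$.

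\noindent $\bullet$ A vector $x\in\RR^4$ is split as $x=(\underline x,x_4)$ with $\underline x\in\RR^3$. Points of $\RP$ are represented by unit vectors. For a unit vector $x$, the orthogonal projector onto $x^\perp$ is $\pi_x:=I_4-xx^\top$.

\noindent $\bullet$ Every $E\in\SE$ near $I_4$ equals $\exp U$ for a unique small $U\in\se$, which depends smoothly on $E$, and
\begin{equation}\label{eq:exp}
E-I_4=U+O(\|U\|^2).
\end{equation}

\subsection{System equations and measurements}

The pose $X\in\SE$ and the outputs $y_i$ obey
\begin{equation}\label{eq:system}
\dot X=XA,\qquad y_i=\frac{X^{-1}\yo_i}{|X^{-1}\yo_i|},\quad i=1,\dots,N.
\end{equation}
The measured velocity $A(t)\in\se$ is bounded and continuous, and the references $\yo_i\in\RP$ are known constants. A reference is called a \emph{direction} if $\yo_{i,4}=0$ and a \emph{landmark} otherwise. For two landmarks $\yo_i$ and $\yo_j$, define $v_{ij}\in\RR^3$ by
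\begin{equation}\label{eq:v}
(v_{ij},0)=\yo_{j,4}\,\yo_i-\yo_{i,4}\,\yo_j .
\end{equation}

\section{Stability of the gradient-like observer}\label{sec:main}

Given an estimate $\hat X\in\SE$, the group error and the output errors are
\[
E:=\hat XX^{-1},\qquad e_i:=\frac{\hat Xy_i}{|\hat Xy_i|}=\frac{E\yo_i}{|E\yo_i|}.
\]
The observer of \cite{hhmt15}, with arbitrary gains $k_i>0$, is
\begin{equation}\label{eq:observer}
\dot{\hat X}=\hat XA-\Delta\hat X,\quad
\Delta:=-\mathbf P\Big(\sum_{i=1}^N k_i\,\pi_{e_i}\yo_ie_i^\top\Big).
\end{equation}
Since $\frac{d}{dt}X^{-1}=-AX^{-1}$, the error system is
\begin{equation}\label{eq:error}
\dot E=-\Delta E .
\end{equation}

\begin{lem}\label{lem:innovation}
For $E=\exp U$ near $I_4$, one has $\Delta=LU+O(\|U\|^2)$, where $L$ is the symmetric linear map of $\se$ determined by
\begin{equation}\label{eq:L}
\langle U',LU\rangle=\sum_{i=1}^N k_i\,(\pi_{\yo_i}U'\yo_i)^\top(\pi_{\yo_i}U\yo_i).
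\end{equation}
\end{lem}
\begin{proof}
The vector $E\yo_i$ is a multiple of $e_i$, so $\pi_{e_i}E\yo_i=0$. Therefore
\[
\Delta=\mathbf P\Big(\sum_{i=1}^N k_i\,\pi_{e_i}(E-I_4)\,\yo_ie_i^\top\Big).
\]
Inserting \eqref{eq:exp} and $e_i=\yo_i+O(\|U\|)$ gives the expansion, with $LU:=\mathbf P(\sum_i k_i\pi_{\yo_i}U\yo_i\yo_i^\top)$. Its inner product with $U'\in\se$ is $\sum_i k_i(U'\yo_i)^\top\pi_{\yo_i}U\yo_i$, which is \eqref{eq:L}.
\end{proof}

\vspace{0.2cm}
The observability hypothesis is that of \cite{hhmt15}.

\begin{hypo}\label{hypo:obs}
(Observability) After renumbering the references, one of the following holds.
\begin{itemize}
\item Case 1: $\yo_1$ is a landmark, and $\yo_2,\yo_3$ are directions that are distinct in $\RP$, i.e. non-collinear.
\item Case 2: $\yo_1,\yo_2$ are landmarks, $\yo_3$ is a direction, and $v_{12}$ and $\underline{\yo}_3$ are non-collinear.
\item Case 3: $\yo_1,\yo_2,\yo_3$ are landmarks, and $v_{12},v_{23},v_{31}$ are not all collinear.
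\end{itemize}
\end{hypo}

The main result, which contains \cite[Th.~1]{hhmt15}, can now be stated.

\begin{theo}\label{theo:main}
Under Assumption \ref{hypo:obs}, the equilibrium $E=I_4$ of \eqref{eq:error} is locally exponentially stable. More precisely, the least eigenvalue $\lambda$ of $L$ is positive, and for each $\mu\in(0,\lambda)$ there is $r>0$ such that $\|E(0)-I_4\|<r$ implies
\begin{equation}\label{eq:decay}
\|E(t)-I_4\|\le \exp(-\mu t)\,\|E(0)-I_4\|,\quad t\ge0 .
\end{equation}
\end{theo}
\begin{proof}
By \eqref{eq:L}, $\langle U,LU\rangle=\sum_i k_i|\pi_{\yo_i}U\yo_i|^2\ge0$. Suppose that this sum vanishes for some $U$ with components $(\omega,\nu)$. Then each $U\yo_i$ is a real multiple of $\yo_i$. The block triangular matrix $U$ has only the eigenvalues $0$ and $\pm\mathrm i|\omega|$, so $U\yo_i=0$. Hence $U$ vanishes on the linear span of the references.

By \eqref{eq:v} and Assumption \ref{hypo:obs}, this span contains two non-collinear vectors $(a,0)$ and $(a',0)$. Thus $\omega\times a=\omega\times a'=0$, which forces $\omega=0$. Then $0=U\yo_1=(\yo_{1,4}\,\nu,0)$ forces $\nu=0$. This proves $\lambda>0$.

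Now write $E=\exp U$ near $I_4$. By \eqref{eq:error}, \eqref{eq:exp} and Lemma \ref{lem:innovation},
\[
\begin{split}
\frac12\frac{d}{dt}\|E-I_4\|^2&=-\langle E-I_4,\Delta E\rangle\\
&=-\langle U,LU\rangle+O(\|U\|^3).
\end{split}
\]
Since $\|U\|/\|E-I_4\|\to1$ as $E\to I_4$, the right-hand side is at most $-\mu\|E-I_4\|^2$ on some ball $\|E-I_4\|\le r$. A solution starting inside this compact ball therefore stays in it, exists for all $t\ge0$, and satisfies \eqref{eq:decay}.
\end{proof}

\begin{rem}
The Lyapunov function does not involve the gains. The proof therefore also covers continuous time-varying gains $k_i(t)$ lying between fixed positive bounds. The remainders are then uniform in $t$, and $\lambda$ is computed from the lower bounds.
\end{rem}

\begin{rem}
Assumption \ref{hypo:obs} is also necessary for asymptotic stability. If it fails, some $U\neq0$ annihilates all the references. Indeed, if there is no landmark, take $\omega=0$ and $\nu\ne0$. Otherwise the span of the references has dimension at most two, since three independent references including a landmark fall under one of the three cases. The references are then combinations of some $(q,1)$ and $(a,0)$ with $a\neq0$, and one takes $\omega=a$, $\nu=q\times a$. For every $s\in\RR$, the matrix $\exp(sU)$ fixes each $\yo_i$ and is thus an equilibrium of \eqref{eq:error}. Hence $I_4$ is not an isolated equilibrium.
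\end{rem}

\section{Stability with velocity bias compensation}\label{sec:bias}

The positive definiteness of $L$ also yields the two remaining stability results of \cite{hhmt15}. Suppose that the measured velocity is $A_y=A+b_A$, with $b_A\in\se$ constant and unknown. With $M:=\sum_i k_i\pi_{e_i}\yo_ie_i^\top$ and $k_b>0$, consider the observer
\begin{equation}\label{eq:biasobserver}
\left\{
\begin{aligned}
\dot{\hat X}&=\hat X(A_y-\hat b_A)-\Delta\hat X,\\
\dot{\hat b}_A&=-k_b\,\mathbf P(\hat X^\top M\hat X^{-\top})-\sigma(\hat b_A).
\end{aligned}
\right.
\end{equation}
Set $\tilde b_A:=b_A-\hat b_A$. The map $\sigma:\se\to\se$ is assumed to be Lipschitz and to satisfy, for some constant $\kappa$,
\begin{equation}\label{eq:sigma}
\langle\tilde b_A,\sigma(\hat b_A)\rangle\le0,\qquad \|\sigma(\hat b_A)\|\le\kappa\|\tilde b_A\| .
\end{equation}

The choice $\sigma=0$ gives the observer of \cite[Prop.~1]{hhmt15}, where two further matrices are assumed to have full rank. For this choice, the next result could also be obtained from \cite[Th.~5.3]{ktml15} by identifying $L$ with the Hessian of the cost. We argue directly, by the classical device of adding a small cross term to a Lyapunov function (see e.g. \cite{mm09}).

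\begin{propo}\label{propo:bias}
Suppose that Assumption \ref{hypo:obs} and \eqref{eq:sigma} hold, and that $X$ and $A$ are bounded. Then the equilibrium $(E,\tilde b_A)=(I_4,0)$ of the error dynamics of \eqref{eq:biasobserver} is locally exponentially stable, uniformly in the initial time.
\end{propo}
\begin{proof}
Write $Ad_XB:=XBX^{-1}$, and let a star denote the adjoint of a linear map of $\se$. For $B\in\se$,
\[
\langle\hat X^\top M\hat X^{-\top},B\rangle=\langle M,Ad_{\hat X}B\rangle=-\langle\Delta,Ad_{\hat X}B\rangle .
\]
The error dynamics are therefore
\[
\dot E=(Ad_{\hat X}\tilde b_A-\Delta)E,\qquad
\dot{\tilde b}_A=-k_b\,Ad_{\hat X}^*\Delta+\sigma .
\]
Let $T:=Ad_X$ and $S:=T^{-1}$. Since $A$ and $\|X^{-1}\|=\|X\|$ are bounded, so are $T$, $S$ and $\dot S$. Put $E=\exp U$ and $z:=(U,\tilde b_A)$. Lemma \ref{lem:innovation} and $Ad_{\hat X}=Ad_E\,T=T+O(\|U\|)$ give, uniformly in time,
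\[
\begin{split}
\dot U&=-LU+T\tilde b_A+O(\|z\|^2),\\
\dot{\tilde b}_A&=-k_bT^*LU+\sigma+O(\|z\|^2).
\end{split}
\]
Consider the function
\[
\mathcal W:=\frac12\langle U,LU\rangle+\frac1{2k_b}\|\tilde b_A\|^2-\eps\langle SU,\tilde b_A\rangle .
\]
As $\lambda>0$, it lies between two positive multiples of $\|z\|^2$ when $\eps>0$ is small. In the derivative of its first two terms, the contributions $\pm\langle LU,T\tilde b_A\rangle$ cancel. By \eqref{eq:sigma}, what remains is at most $-\|LU\|^2+O(\|z\|^3)$. Moreover,
\[
\begin{split}
\frac{d}{dt}\langle SU,\tilde b_A\rangle={}&\|\tilde b_A\|^2+\langle(\dot S-SL)U,\tilde b_A\rangle\\
&-k_b\langle U,LU\rangle+\langle SU,\sigma\rangle+O(\|z\|^3).
\end{split}
\]
By \eqref{eq:sigma} and Young's inequality, this is at least $\frac12\|z\|^2-c\|U\|^2+O(\|z\|^3)$, for a constant $c>0$ independent of $\eps$ and of time. Taking also $\eps\le\lambda^2/c$ and using $\|LU\|\ge\lambda\|U\|$, we obtain
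\[
\dot{\mathcal W}\le-\frac{\eps}{2}\|z\|^2+O(\|z\|^3).
\]
Hence $\dot{\mathcal W}\le-\gamma\mathcal W$ on a fixed ball around $z=0$, for some $\gamma>0$. Solutions starting in a sufficiently small concentric ball remain in the first one and decay exponentially.
\end{proof}

\vspace{0.2cm}
Let $(b_\Omega,b_V)$ and $(\hat b_\Omega,\hat b_V)$ be the components of $b_A$ and $\hat b_A$. The anti-windup observer of \cite[Cor.~1]{hhmt15} is \eqref{eq:biasobserver} with $\sigma$ having the components
\begin{equation}\label{eq:aw}
\kappa_\Omega\big(\hat b_\Omega-\mathrm{sat}_{\delta_\Omega}(\hat b_\Omega)\big),\quad
\kappa_V\big(\hat b_V-\mathrm{sat}_{\delta_V}(\hat b_V)\big).
\end{equation}
Here $\kappa_\Omega,\kappa_V,\delta_\Omega,\delta_V>0$, and $\mathrm{sat}_\delta(x):=x\min(1,\delta/|x|)$.

\begin{coro}
Suppose that Assumption \ref{hypo:obs} holds, that $X$ and $A$ are bounded, and that $|b_\Omega|\le\delta_\Omega$ and $|b_V|\le\delta_V$. Then the conclusion of Proposition \ref{propo:bias} holds for the choice \eqref{eq:aw}.
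\end{coro}
\begin{proof}
Let $|b|\le\delta$ and $s:=x-\mathrm{sat}_\delta(x)$, which is Lipschitz in $x$. Either $s=0$, or $|x|>\delta$ and $s=(|x|-\delta)x/|x|$. In the latter case $|s|\le|b-x|$ and $(b-x)^\top s\le(|b|-|x|)|s|\le0$. Applying this to both components gives \eqref{eq:sigma} with $\kappa=\max(\kappa_\Omega,\kappa_V)$.
\end{proof}

\section{Illustrative example}\label{sec:example}

The third configuration simulated in \cite{hhmt15} has $k_i=2$ and $\yo_i=(\mathring p_i,1)/\sqrt2$, where $\mathring p_1,\mathring p_2,\mathring p_3$ are horizontal unit vectors at mutual angles $2\pi/3$. Since $\sum_i\mathring p_i=0$ and $\sum_i\mathring p_i\mathring p_i^\top=\frac32\,\mathrm{diag}(1,1,0)$, formula \eqref{eq:L} gives
\[
\begin{split}
\langle U,LU\rangle&=\sum_{i=1}^3\Big(|\omega\times\mathring p_i+\nu|^2-\tfrac12(\mathring p_i^\top\nu)^2\Big)\\
&=\tfrac32(\omega_1^2+\omega_2^2)+3\omega_3^2+\tfrac94(\nu_1^2+\nu_2^2)+3\nu_3^2 .
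\end{split}
\]
As $\|U\|^2=2|\omega|^2+|\nu|^2$, one finds $\lambda=3/4$. For the bias-free observer \eqref{eq:observer}, the local estimate \eqref{eq:decay} thus holds with any rate $\mu<3/4$. The slowest modes are the rotations about horizontal axes.

\section{Conclusions}\label{sec:conclusions}

Under its original observability assumption, the observer of \cite{hhmt15} is locally exponentially stable, with $\|E-I_4\|^2$ as a strict Lyapunov function. The identity $\pi_{e_i}E\yo_i=0$ produces a sum of squares, and the spectrum of the elements of $\se$ reduces its definiteness to a linear condition on the references. For bounded pose and velocity, the same quadratic form handles the observer with bias compensation. It also handles the anti-windup variant, provided that the saturation levels are at least the norms of the true biases.

\begin{thebibliography}{10}

\bibitem{mhp08}
R.~Mahony, T.~Hamel, and J.-M. Pflimlin, ``Nonlinear complementary filters on the special orthogonal group,'' \emph{IEEE Trans. Automatic Control}, vol.~53, no.~5, 2008.

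\bibitem{bmr09}
S.~Bonnabel, P.~Martin, and P.~Rouchon, ``Non-linear symmetry-preserving observers on Lie groups,'' \emph{IEEE Trans. Automatic Control}, vol.~54, no.~7, 2009. arXiv:0707.2286.

\bibitem{ltm10}
C.~Lageman, J.~Trumpf, and R.~Mahony, ``Gradient-like observers for invariant dynamics on a Lie group,'' \emph{IEEE Trans. Automatic Control}, vol.~55, no.~2, pp.~367--377, 2010.

\bibitem{mth13}
R.~Mahony, J.~Trumpf, and T.~Hamel, ``Observers for kinematic systems with symmetry,'' in \emph{9th IFAC Symposium on Nonlinear Control Systems}, 2013, pp.~617--633.

\bibitem{hhmt15}
M.-D. Hua, T.~Hamel, R.~Mahony, and J.~Trumpf, ``Gradient-like observer design on the Special Euclidean group SE(3) with system outputs on the real projective space,'' in \emph{54th IEEE Conference on Decision and Control}, 2015. arXiv:1505.05450.

\bibitem{ak06}
P.-A. Absil and K.~Kurdyka, ``On the stable equilibrium points of gradient systems,'' \emph{Systems \& Control Letters}, vol.~55, no.~7, pp.~573--577, 2006.

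\bibitem{ktml15}
A.~Khosravian, J.~Trumpf, R.~Mahony, and C.~Lageman, ``Observers for invariant systems on Lie groups with biased input measurements and homogeneous outputs,'' \emph{Automatica}, vol.~55, 2015. Numbering as in arXiv:1507.03770.

\bibitem{hthmm16}
M.-D. Hua, J.~Trumpf, T.~Hamel, R.~Mahony, and P.~Morin, ``Feature-based recursive observer design for homography estimation,'' arXiv:1606.03021, 2016.

\bibitem{wt18}
M.~Wang and A.~Tayebi, ``On the design of hybrid pose and velocity-bias observers on Lie group SE(3),'' arXiv:1805.00897, 2018.

\bibitem{mm09}
M.~Malisoff and F.~Mazenc, \emph{Constructions of Strict Lyapunov Functions}. Springer, 2009.

\end{thebibliography}

\end{document}
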